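\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bt}{\mathbf{t}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{\bf Link-Free Dimension Reduction for\\ Log-Gaussian Cox Process Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Point process partial least squares relates a response linearly to the latent log-intensity of a log-Gaussian Cox process. We let the mean response depend on $r$ linear indices of the log-intensity through an unknown link, which need not be monotone or continuous. The expected number of events per subject stays bounded. Under a nondegeneracy condition, regressing the response on $2r$ event locations at a time identifies the covariances between the indices and the log-intensity, up to an affine map. In general $2r-1$ locations do not. The identification is Lipschitz stable on compact smoothness classes. Under moment, smoothness and ill-posedness conditions, this yields an estimator of the index space whenever the indices are contrasts or the link has no period. Its polynomial rate cannot be improved even in the linear model with known covariance. The link itself cannot be estimated at any polynomial rate over classes of finite smoothness.
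\end{abstract}

\noindent{\it Keywords:} Sufficient dimension reduction; Log-Gaussian Cox process; Multiple index model; Palm distribution; Minimax rate.

\section{Introduction}\label{sec:intro}

Supervised dimension reduction seeks a few linear summaries of a predictor that explain a response. Partial least squares (PLS) does this within a linear model. Its theory for functional predictors was developed by \citet{DH} and \citet{BCT}. \citet{NKM} introduced a version, $P^3LS$, in which the predictor is the latent log-intensity $X$ of a log-Gaussian Cox process \citep{MSW} and only the events are observed. Their goal was to find interpretable features of photon arrival times in a renal scan that explain an expert's obstruction score. The coefficient functions they found contrast one period of the scan with another.

That goal calls for more than a linear model. The score $Y$ lies in $[-1,1]$. If $X$ is Gaussian and $\E(Y|X)$ is linear in $X$, then $\E(Y|X)$ is a bounded normal variable, hence a constant. Any real association therefore passes through a nonlinear link. The link is unknown, and it may combine several features of the scan. We ask whether these features can be recovered without specifying the link, and at what cost. We keep the expected number of events per subject bounded, so no individual log-intensity can be reconstructed.

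For an observed Gaussian predictor, linear methods can find a single index under an unknown link \citep{Bri,LD}, and inverse regression can find several \citep{Li}. These ideas extend to additive measurement error \citep{CL,LY} and to sparsely sampled curves \citep{JYW,YLW,RQJ}. For such curves, minimax rates in the linear model were obtained only recently \citep{YY}. All of this work uses measurements that are linear in the predictor, up to noise. A point pattern measures $e^X$. As Section~\ref{sec:examples} shows, the first-order cross moments of the response and the events then fail to identify even one index with an increasing link.

Our approach regresses the response on $k$ event locations at a time. The regression function is exactly $G\{c(t_1)+\dots+c(t_k)\}$, where $c(t)$ is the covariance of the $r$ indices with $X(t)$. The function $G$ is analytic, however rough the link is. If no nontrivial combination of the components of $c$ is constant, we prove that $k=2r$ determines $c$ up to an affine map, and that this order is sharp. Our main theorem makes this identification Lipschitz stable on compact classes of smooth $c$. Under the conditions of Section~\ref{sec:rates}, it follows that the index space can be estimated at the minimax rate of the linear model. For contrasts, the link is restricted only by a finite fourth moment of the response. We know of no earlier rate for indices of a latent log-intensity under an unknown link.

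The closest mathematical precedent is \citet{HM}. They obtain optimal rates for the components of $F\{m_1(x_1)+\dots+m_k(x_k)\}$ when the sum is scalar and $F'$ is bounded away from zero. They point out that even consistency of the components is hard to establish when one input enters several sums. In our problem every input enters all $r$ sums, and $G$ need not be invertible. We use instead the analyticity of $G$ and the fact that all inputs share the map $c$. The same functional form is the Deep Sets architecture \citep{Zah}, whose expressive power is studied by \citet{Wag}. Our results concern recovery of its inner map.

Section~\ref{sec:method} presents the model, the estimators and the theorems. Section~\ref{sec:examples} gives examples that show what cannot be recovered, and Section~\ref{sec:disc} discusses limitations. The remaining proofs are in the Supplementary Materials.

\section{Methodology}\label{sec:method}

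Let $\I=[0,1]^d$. Let $X$ be a Gaussian process on $\I$ with continuous paths, mean $\mu$ and covariance $K$. We also write $K$ for the covariance operator. The response $Y$ takes values in $\R^m$, so it may consist of several transformations of an outcome. Given $(X,Y)$, the pattern $\Phi$ is a Poisson process with intensity $\lambda=e^X$. We observe $n$ independent copies $(\Phi_i,Y_i)$ of $(\Phi,Y)$ and assume that
\begin{equation}\label{eq:model}
\E(Y|X)=g(Z),\qquad Z=\int_\I b(t)\{X(t)-\mu(t)\}\,dt,\qquad \Cov(Z)=I_r .
\end{equation}
Here $r\geq1$, the \emph{coefficient functions} $b=(b_1,\dots,b_r)^\top$ are square integrable, and the link $g$ is measurable. The condition on $\Cov(Z)$ is a normalization. The indices are \emph{contrasts} if $\int b=0$. They are then unaffected by a rescaling of the intensity, such as a change of dose. The \emph{loading functions} are
\[
c(t)=\Cov\{Z,X(t)\}=(Kb)(t)\in\R^r .
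\]
The link absorbs rotations of $Z$, so the targets are the spans of the components of $b$ and of $c$. We write $\|\cdot\|$ for $L^2$ and operator norms, and $|\cdot|$ for Euclidean norms. For two subspaces, $\dist$ is the norm of the difference of their orthogonal projections. Throughout we assume:
\begin{itemize}
\item[(C1)] $\sup_t|\mu(t)|\leq L$, \ $\sup_tK(t,t)\leq L$ \ and \ $\E|Y|^4\leq L^4$.
\end{itemize}

Let $\Phi^{(k)}$ be the set of ordered $k$-tuples $\bt=(t_1,\dots,t_k)$ of distinct events. The product density $\rho_k$ and the \emph{Palm mean} $M_k$ are defined by
\[
\E\sum_{\bt\in\Phi^{(k)}}f(\bt)=\int_{\I^k}f\rho_k,\qquad
\E\Big\{Y\sum_{\bt\in\Phi^{(k)}}f(\bt)\Big\}=\int_{\I^k}fM_k\rho_k
\]
for bounded $f$. Thus $M_k(\bt)$ is the mean response of subjects with events at $t_1,\dots,t_k$. For a function $f$ on $\I$, put $S_kf(\bt)=f(t_1)+\dots+f(t_k)$. Let $\mathcal G_r$ be the class of entire functions
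\[
G(v)=\sum_{\nu\in\mathbb N_0^r}g_\nu\frac{v^\nu}{\sqrt{\nu!}},\qquad g_\nu\in\R^m,\qquad\sum_\nu|g_\nu|^2\leq L^2 .
\]
They satisfy $|G(v)|\leq Le^{|v|^2/2}$ on $\mathbb C^r$. By Montel's theorem, $\mathcal G_r$ is compact under locally uniform convergence, which implies that of all derivatives.

The following identity is a form of the description of log-Gaussian Palm distributions by \citet{CMW}.

\begin{proposition}\label{prop:palm}
The function $G(v)=\E g(Z+v)$ belongs to $\mathcal G_r$, and $M_k=G(S_kc)$ for all $k\geq1$.
\end{proposition}
\begin{proof}
Campbell's theorem gives $\rho_k=\E e^{S_kX}$ and $M_k\rho_k=\E\{g(Z)e^{S_kX}\}$. Under the probability measure with density $e^{S_kX(\bt)}/\rho_k(\bt)$, the vector $Z$ is $N\{S_kc(\bt),I_r\}$. Finally, $G(v)=\E\{g(Z)e^{v^\top Z-v^\top v/2}\}$, so the $g_\nu$ are the coefficients of $g$ in the orthonormal Hermite basis.
\end{proof}

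Write $DG$ for the Jacobian of $G$. We use the following conditions on the pair $(G,c)$.
\begin{itemize}
\item[(A1)] If $e\in\R^r$ and $DG(v)e=0$ for all $v$, then $e=0$.
\item[(A2)] The functions $1,c_1,\dots,c_r$ are linearly independent.
\item[(A3)] If $G(\cdot+a)=G$, then $a=0$.
\end{itemize}
By uniqueness of Laplace transforms, $G(\cdot+a)=G$ if and only if $g(\cdot+a)=g$ almost everywhere. So (A1) holds whenever $r$ is the smallest dimension for which \eqref{eq:model} is true, and (A3) says that $g$ has no period. Condition (A2) is automatic for contrasts: if $e^\top c$ is constant, then $|e|^2=\int(e^\top b)(e^\top c)=0$. Condition (A3) will not be needed to estimate contrasts.

\subsection{Identification and Stability}

\begin{theorem}\label{thm:id}
(a) Let $G\in\mathcal G_r$ and $c\in C^1(\I;\R^r)$ satisfy (A1) and (A2). Let $\tilde G\in\mathcal G_{\tilde r}$ and $\tilde c\in C^1(\I;\R^{\tilde r})$. Suppose that $G(S_kc)=\tilde G(S_k\tilde c)$ on $\I^k$ for one $k\geq r+\tilde r$. Then $\tilde r\geq r$, and $c=A\tilde c+a$ for a matrix $A$ and a vector $a$. If $\tilde r=r$, then $A$ is invertible and $\tilde G(v)=G(Av+ka)$.

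(b) For every $r$, and $L$ large enough, there are two models \eqref{eq:model} with the same $X$ and with smooth loadings that satisfy (A1)--(A3) and have the following property. Their Palm means agree for all $k\leq2r-1$, but their index vectors are independent of each other.
\end{theorem}

Estimation requires a quantitative version of part (a). Fix an orthonormal basis $\psi_1\equiv1,\psi_2,\dots$ of $L^2(\I)$, and put
\[
\mathcal E_\alpha=\Big\{f:\sum_jj^{2\alpha}\langle f,\psi_j\rangle^2\leq L^2\Big\}.
\]
We fix $\alpha>0$ such that $\mathcal E_\alpha$ is a compact subset of $C^1(\I)$. For the cosine basis ordered by frequency, this holds when $\alpha>1/2+1/d$, and $\alpha d$ is the usual Sobolev smoothness. From now on,
\begin{quote}
$\Theta$ is a compact subset of $\mathcal G_r\times\mathcal E_\alpha^r$ whose elements satisfy (A1) and (A2).
\end{quote}
Both conditions say that a Gram matrix is nonsingular, so they are open. Hence any pair in $\mathcal G_r\times\mathcal E_\alpha^r$ that satisfies them has a relative neighborhood that can serve as $\Theta$.

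\begin{theorem}\label{thm:stab}
For $(G,c)\in\Theta$ and any $(\tilde G,\tilde c)\in\mathcal G_r\times\mathcal E_\alpha^r$, write $\Delta_j=\|G(S_jc)-\tilde G(S_j\tilde c)\|$. Fix $k\geq2r$. There are positive constants $\delta_0,C_0,C_1$ and an integer $k_1$, not depending on the two pairs, for which the following hold when $\Delta_k\leq\delta_0$.

(a) There are an invertible $A$ and a vector $a$ with $\|A\|+\|A^{-1}\|+|a|\leq C_0$ and
\[
\|A\tilde c+a-c\|\leq C_0\Delta_k .
\]

(b) If (A3) holds on $\Theta$, then also $\|A\tilde c-c\|\leq C_1(\Delta_k+\Delta_{k_1}+\Delta_{k_1+1})$.
\end{theorem}

Both the outer and the inner function vary here, and the bound has no loss of exponent or logarithmic factor. It applies to every fitted pair in the class, however the fit was obtained.

\subsection{Estimation Procedure}

\subsubsection{Estimation of the Loading Functions}

Choose fixed weights $0\leq w_k\leq e^{-k^3}$. For $\theta=(G,c)$, define the loss
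\[
\ell_\theta(\Phi,Y)=\sum_{k\geq1}w_k\sum_{\bt\in\Phi^{(k)}}|Y-G\{S_kc(\bt)\}|^2 .
\]
This is a finite sum, and it involves neither $\mu$ nor $K$. The number of tuples has a heavy tail, so we use the median-of-means form of least squares \citep{LM,LL}.

Let $\varepsilon_n=n^{-\alpha/(2\alpha+1)}$. Take a smallest $\varepsilon_n$-net of $\mathcal G_r$ for the norm $\sup_{v\in\R^r}e^{-|v|^2}|G(v)|$, and a smallest $\varepsilon_n$-net of $\mathcal E_\alpha^r$ in $L^2$. Let $\mathcal N\subset\mathcal G_r\times\mathcal E_\alpha^r$ be their product. Let $n_B$ be the least odd integer exceeding $8(\log|\mathcal N|+n\varepsilon_n^2)$, and form $n_B$ disjoint blocks of $\lfloor n/n_B\rfloor$ subjects. Let $T(\theta,\theta')$ be the median of the block averages of $\ell_\theta-\ell_{\theta'}$. The estimator is
\begin{equation}\label{eq:est}
\hat\theta=(\hat G,\hat c)\in\argmin_{\theta\in\mathcal N}\ \max_{\theta'\in\mathcal N}T(\theta,\theta').
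\end{equation}

Suppose that only an upper bound $\bar r$ on $r$ is known. Choose $k\geq2\bar r$ with $w_k>0$, and let $\hat M^{(j)}$ be the fitted Palm mean of order $k$ with $j$ indices. We estimate $r$ by
\[
\hat r=\min\{j\geq1:\|\hat M^{(j)}-\hat M^{(\bar r)}\|\leq1/\log n\}.
\]

\subsubsection{Estimation of the Covariance Operator}

Like \citet{Xu} and \citet{NKM}, we use the identity $K(s,t)=\log\rho_2(s,t)-\log\rho_1(s)-\log\rho_1(t)$. We add a standard one-step bias correction.

For $k=1,2$, partition $\I^k$ into cubes of side $h=1/\lceil n^{1/(4d)}\rceil$. Let $\Pi_k$ be the kernel of the orthogonal projection onto piecewise polynomials of degree less than $d$. Average $\sum_{\bt\in\Phi_i^{(k)}}\Pi_k(\cdot,\bt)$ over $i\leq n/2$, and clip the result to $[e^{-2L},e^{4L}]$. Call this pilot estimate $\tilde\rho_k$, and set
\[
\hat\Xi_k(f)=\int_{\I^k}f\,(\log\tilde\rho_k-1)+\frac1{\lceil n/2\rceil}\sum_{i>n/2}\ \sum_{\bt\in\Phi_i^{(k)}}\frac{f(\bt)}{\tilde\rho_k(\bt)} .
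\]
Let $J=\lceil n^{1/(2\alpha+1)}\rceil$. Let $P$ be the projection onto $\spn(\psi_1,\dots,\psi_J)$, with $\psi_1$ omitted if the indices are assumed to be contrasts. Define $\hat K$ on the range of $P$ by
\[
\langle\hat Ku,v\rangle=\hat\Xi_2(u\otimes v)-\hat\Xi_1(u)\int v-\hat\Xi_1(v)\int u .
\]

\subsubsection{Estimation of the Coefficient Functions}

We solve the empirical version of $Kb=c$ by taking $\hat b=\hat K^{-1}P\hat c$. If $\hat K$ is singular, we take $\hat b=0$.

\subsection{Rates of Convergence}\label{sec:rates}

Let $\mathcal P(\Theta)$ be the set of models \eqref{eq:model} that satisfy (C1) and have $(G,c)\in\Theta$. The first result needs no smoothness of $\mu$ or $K$ beyond continuity.

\begin{theorem}\label{thm:c}
Suppose that $w_k>0$ for some $k\geq2r$. There is a constant $C$ such that, for all large $n$ and all models in $\mathcal P(\Theta)$, the following hold with probability at least $1-\exp(-n\varepsilon_n^2)$.

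(a) $\dist\{\spn(1,\hat c),\spn(1,c)\}\leq Cn^{-\alpha/(2\alpha+1)}$.

(b) If (A3) holds on $\Theta$ and all weights are positive, then $\dist(\spn\hat c,\spn c)\leq Cn^{-\alpha/(2\alpha+1)}$.

\noindent Moreover, if $r\leq\bar r$ and $w_k>0$ for some $k\geq2\bar r$, then $\Pr(\hat r=r)\to1$ uniformly over $\mathcal P(\Theta)$.
\end{theorem}

Passing from $c$ to $b$ is ill posed. We measure this by an exponent $\gamma>0$, without assuming that the $\psi_j$ are eigenfunctions of $K$.
\begin{itemize}
\item[(C2)] We have $b\in\mathcal E_\beta^r$, where $\beta=\alpha-\gamma>1/2$. For all $f=\sum_jf_j\psi_j$,
\[
\langle Kf,f\rangle\geq L^{-1}\sum_jj^{-\gamma}f_j^2,\qquad\|Kf\|^2\leq L^2\sum_jj^{-2\gamma}f_j^2 .
\]
The derivatives of $\mu$ and $K$ of orders $0,\dots,d-1$ are bounded by $L$ and are $L$-Lipschitz.
\end{itemize}
For temporal data, the last requirement only asks that $\mu$ and $K$ be Lipschitz.

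\begin{theorem}\label{thm:b}
Assume one of the following:
\begin{itemize}
\item[(i)] the indices are contrasts, $\psi_1$ is omitted, and $w_k>0$ for some $k\geq2r$;
\item[(ii)] (A3) holds on $\Theta$ and all weights are positive.
\end{itemize}
Then, uniformly over such models in $\mathcal P(\Theta)$ that satisfy (C2),
\[
\dist(\spn\hat b,\spn b)=O_p\big\{n^{-\beta/(2\beta+2\gamma+1)}\big\}.
\]
\end{theorem}

These rates cannot be improved even when only $b$ is unknown.

\begin{theorem}\label{thm:lower}
Use the cosine basis. Let $\mu=0$ and $K=\sum_jj^{-\gamma}\psi_j\otimes\psi_j$, where $1<\gamma<2\alpha$. Let $Y=g(Z)+\epsilon$, where $\epsilon\sim N(0,1)$ is independent of $X$. Suppose that $g\in C^2(\R^r)$ has bounded first and second derivatives and satisfies (A1). Put $c^0_i=(i+1)^{-\gamma/2}\psi_{i+1}$. Let $L$ be large enough, and let $\Theta$ contain $\{G\}\times U$ for a relative neighborhood $U$ of $c^0$ in $\mathcal E_\alpha^r$.

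There is $\kappa>0$ such that, for all large $n$ and every estimator $\hat F$, which may use $g$, $\mu$ and $K$, some such model in $\mathcal P(\Theta)$ with contrast indices has
\[
\Pr\big\{\dist(\hat F,\spn c)\geq\kappa n^{-\alpha/(2\alpha+1)}\big\}\geq1/8 .
\]
The same holds for $\spn(1,c)$. If $\gamma>2$ and $\beta=\alpha-\gamma>1/2$, it also holds for $\spn b$ at the rate $n^{-\beta/(2\beta+2\gamma+1)}$, with a model that satisfies (C2).
\end{theorem}

The case $r=1$, $g(z)=z$ is the linear model of \citet{NKM}. Thus an unknown link, several indices and an unknown covariance leave its minimax rate unchanged.

\section{Examples}\label{sec:examples}

\subsection{Fewer Than $2r$ Events}

\begin{proof}[Proof of Theorem~\ref{thm:id}(b)]
Let $q(t)=1+\cos(\pi t^{(1)})$, where $t^{(1)}$ is the first coordinate of $t$. Put $f_j=\log(1+jq)$ for $j=1,\dots,2r$. The functions $1,f_1,\dots,f_{2r}$ are linearly independent, because the derivatives $j/(1+jq)$ with respect to $q$ have distinct poles. Let $X=\sum_jZ_jf_j$ with independent standard normal $Z_j$. By linear independence, each $Z_j$ equals $\int b_jX$ for some $b_j$ with $\int b_j=0$. Consider the two responses
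\[
Y=\sum_{j\ \rm odd}\binom{2r}{j}e^{Z_j-1/2},\qquad
\tilde Y=1+\sum_{j\ {\rm even},\ j\geq2}\binom{2r}{j}e^{Z_j-1/2}.
\]
Each has $r$ indices and satisfies (A1)--(A3). By Proposition~\ref{prop:palm}, the Palm mean of $e^{Z_j-1/2}$ at $\bt$ is $Q(j)$, where $Q(x)=\prod_{i\leq k}\{1+xq(t_i)\}$. Since $Q(0)=1$, the Palm means of the two responses differ by $\sum_{j=0}^{2r}(-1)^j\binom{2r}{j}Q(j)$. This is a finite difference of order $2r$ of a polynomial of degree at most $k$. It vanishes for $k\leq2r-1$.
\end{proof}

The same finite difference identity underlies moment matching for finite mixtures. For $r=1$ the responses are $2e^{Z_1-1/2}$ and $1+e^{Z_2-1/2}$. Knowing $M_1$ and the entire law of $\Phi$ therefore does not locate a single index, even with an increasing link. In the linear model, on the other hand, $M_1-\E Y$ is proportional to $c$, the first PLS direction.

\subsection{The Role of (A2) and (A3)}

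Let $r=1$. If $c\equiv1$ and $g(z)=\sin(2\pi z)$, then $M_k=e^{-2\pi^2}\sin(2\pi k)=0$ for all $k$. So without (A2), the Palm means can miss an association completely. This is the moment indeterminacy of the lognormal law \citep{Hey}. If (A3) fails with period $a$, the pairs $(G,c)$ and $(G,c+a)$ give the same Palm means at every order.

\subsection{The Link Cannot Be Estimated at a Polynomial Rate}

\begin{proposition}\label{prop:link}
Let $r=1$, let $\mu$, $K$ and $b$ be known, and let $Y\in\{0,1\}$. Fix an integer $s\geq1$. Let $g:\R\to[0,1]$ range over the aperiodic functions whose first $s$ derivatives are bounded by a sufficiently large constant. There is $C$ such that, for all large $n$,
\[
\inf_{\hat g}\sup_g\ \Pr\Big\{\|\hat g-g\|_{L^2(N(0,1))}\geq e^{-C\sqrt{\log n}}\Big\}\geq1/4 .
\]
\end{proposition}

The estimator \eqref{eq:est} avoids this obstacle because it fits only the smoothed link $G$.

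\section{Discussion}\label{sec:disc}

In a log-Gaussian Cox process, conditioning on an event at $t$ shifts the indices by $c(t)$, and the shifts from different events add. Under the conditions above, this additivity separates the indices from the link with no loss in rate. For one contrast, pairs of events suffice. These are the pairs that $P^3LS$ already uses to estimate $K$, now combined with the response.

The results have several limits. The estimator \eqref{eq:est} searches a net of exponential size, and we provide neither a polynomial-time algorithm nor a numerical study. The basis, $\alpha$ and $L$ are treated as known. The constants in Theorem~\ref{thm:stab} come from compactness and are not explicit. The order $2r$ is sharp for Palm means, but we have not determined the least order needed when the full Palm distribution of $Y$ is used. Finally, the proofs use exact event locations in a connected window. Disjoint scanning periods and counts in fixed bins need separate arguments.

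\newpage
\appendix
\begin{center}\large\bf Supplementary Materials\end{center}

\section{Proofs}

The argument has six parts:
\begin{itemize}
\item[I.] sum maps and identification;
\item[II.] Lipschitz stability;
\item[III.] the convergence rate of $\hat c$;
\item[IV.] the convergence rate of $\hat b$;
\item[V.] the lower bound for the indices;
\item[VI.] the lower bound for the link.
\end{itemize}
The positive constants $C$ and $\kappa$ may change from line to line. We write $B(x,\eta)$ for an open ball, and $\bar c$ for a bound on $\sup_t|c(t)|$ over $\mathcal E_\alpha^r$.

\subsection*{I. Sum maps and identification}

For $f\in C^1(\I;\R^p)$, let $V(f)\subset\R^p$ be the span of all first partial derivatives of $f$ at interior points. Condition (A2) is equivalent to $V(c)=\R^r$.

\begin{lemma}\label{lem:sum}
(a) The map $S_kf$ takes values in the affine space $kf(0)+V(f)$. If $k\geq\dim V(f)$, it is a submersion into this space at some interior point of $\I^k$.

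(b) If $f=(f_1,f_2)$ and $V(f)$ contains no vector $(e,0)$ with $e\neq0$, then $f_1$ is an affine function of $f_2$.
\end{lemma}
\begin{proof}
Integration along segments gives $f(t)-f(0)\in V(f)$. Choose a basis of $V(f)$ consisting of partial derivatives, and place the corresponding points in separate arguments of $S_kf$. The derivative of $S_kf$ there has range $V(f)$. In (b), $V(f)$ is the graph of a linear map defined on its second projection. Apply this map to $f_2(t)-f_2(0)$.
\end{proof}

\begin{lemma}\label{lem:chart}
Let $\sigma_n\to\sigma$ in $C^1(\I^k;\R^r)$, and let $D\sigma(\bt^*)$ be onto at an interior point $\bt^*$. There are balls $B\subset\R^r$ and $B'\subset\R^{kd-r}$ and, for large $n$, continuous maps $\xi_n,\xi:B\times B'\to\I^k$ with
\[
\sigma_n\{\xi_n(x,y)\}=\sigma\{\xi(x,y)\}=x,\qquad\int_{B\times B'}f\circ\xi_n\leq C\int_{\I^k}f\quad\text{for all }f\geq0 .
\]
Moreover, $\xi_n\to\xi$ uniformly, and the range of $\xi$ is a neighborhood of $\bt^*$. The measure on $B'$ is normalized to have mass one, and $B'$ is a point if $kd=r$.
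\end{lemma}
\begin{proof}
Choose a linear map $\varpi$ such that $\Psi=(\sigma,\varpi)$ has an invertible derivative $M$ at $\bt^*$, and put $\Psi_n=(\sigma_n,\varpi)$. On a small ball about $\bt^*$ we have $\|M^{-1}D\Psi_n-I\|\leq1/2$ for large $n$, and likewise for $\Psi$. By the contraction principle, these maps are injective there, have uniformly Lipschitz inverses, and cover a fixed neighborhood $B\times B'$ of $\Psi(\bt^*)$. Let $\xi_n$ and $\xi$ be the inverses. The inequality is a change of variables.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}(a)]
Let $V=V(c,\tilde c)$, so that $\dim V\leq k$. By Lemma~\ref{lem:sum}(a), the analytic function $G(v)-\tilde G(\tilde v)$ vanishes on a relatively open subset of $W=k(c,\tilde c)(0)+V$. It therefore vanishes on $W$. By (A2), the first projection of $W$ is $\R^r$. If $(e,0)\in V$, differentiation in this direction gives $DG(v)e=0$ for all $v$, so $e=0$ by (A1).

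Lemma~\ref{lem:sum}(b) now gives $c=A\tilde c+a$, and $A$ has rank $r$ by (A2). If $\tilde r=r$, then $W=\{(A\tilde v+ka,\tilde v):\tilde v\in\R^r\}$. This proves the last assertion.
\end{proof}

\subsection*{II. Lipschitz stability}

\begin{proof}[Proof of Theorem~\ref{thm:stab}(a)]
In this proof $n$ indexes a sequence. Suppose that the assertion fails with $\delta_0=1/n$ and $C_0=n$, for pairs $(G_n,c_n)$ and $(\tilde G_n,\tilde c_n)$. Let $\delta_n\leq1/n$ be their value of $\Delta_k$. Along a subsequence, the pairs converge to $(G,c)\in\Theta$ and $(\tilde G,\tilde c)$, with the loadings converging in $C^1$. Theorem~\ref{thm:id}(a) gives $c=A\tilde c+a$ and $\tilde G(v)=G(Av+ka)$.

We will show that the normalized errors converge strongly to a smooth direction, and that such a direction contradicts (A1).

\medskip\noindent\emph{Step 1: linearization.}
Write $[f_1,f_2]=\int f_1f_2^\top-\int f_1\int f_2^\top$. The matrix $[\tilde c,c]=A^{-1}[c,c]$ is invertible. For large $n$ we may therefore define
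\[
A_n=[c_n,c][\tilde c_n,c]^{-1},\qquad a_n=\int(c_n-A_n\tilde c_n),\qquad h_n=A_n\tilde c_n+a_n-c_n .
\]
Then $A_n\to A$, $a_n\to a$, and $h_n\to0$ uniformly. Each component of $h_n$ is orthogonal to $1$ and to the components of the limit $c$. Since the assertion fails, $\|h_n\|>n\delta_n$ for large $n$. Put
\[
u_n=\frac{h_n}{\|h_n\|},\qquad H_n(v)=\tilde G_n\{A_n^{-1}(v-ka_n)\},\qquad Q_n=\frac{H_n-G_n}{\|h_n\|}.
\]
We have $\tilde G_n(S_k\tilde c_n)=H_n(S_kc_n+S_kh_n)$. Hence
\[
\frac{\tilde G_n(S_k\tilde c_n)-G_n(S_kc_n)}{\|h_n\|}
=\Big\{\int_0^1DH_n(S_kc_n+sS_kh_n)\,ds\Big\}S_ku_n+Q_n(S_kc_n).
\]
The left side has norm at most $1/n$. Since $DH_n\to DG$ locally uniformly, the matrix in braces differs from $DG(S_kc_n)$ by $o(1)$, uniformly on $\I^k$. Also $\|S_ku_n\|\leq k$. It follows that
\begin{equation}\label{eq:lin}
DG(S_kc_n)\,S_ku_n+Q_n(S_kc_n)\to0\quad\text{in }L^2(\I^k).
\end{equation}
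We have no bound on the derivatives of $Q_n$, and will not need one.

\medskip\noindent\emph{Step 2: a subsequence of $u_n$ converges in $L^2$ to a $C^1$ function.}
Since $k-1\geq r$, Lemmas~\ref{lem:sum} and~\ref{lem:chart} give charts $\xi_n$ for $S_{k-1}c_n$. Write $B=B(x_0,4\eta)$. The functions $\bar u_n=(S_{k-1}u_n)\circ\xi_n$ are bounded in $L^2(B\times B')$. Substituting $\xi_n(x,y)$ for the last $k-1$ arguments in \eqref{eq:lin} gives
\begin{equation}\label{eq:lin2}
DG\{c_n(t)+x\}\{u_n(t)+\bar u_n(x,y)\}+Q_n\{c_n(t)+x\}\to0\quad\text{in }L^2(\I\times B\times B').
\end{equation}
In particular, $\int_\I\int_B|Q_n\{c_n(t)+x\}|^2dx\,dt\leq C$. For large $n$, the set $\{t:|c_n(t)-c(t_0)|\leq\eta\}$ has measure at least $\kappa$, uniformly in $t_0\in\I$. Restricting $t$ to this set yields
\begin{equation}\label{eq:Q}
\sup_{t_0\in\I}\int_{B(c(t_0)+x_0,\,3\eta)}|Q_n|^2\leq C .
\end{equation}

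Let $\chi$ be a smooth probability density supported in $B(x_0,\eta)$. Multiply \eqref{eq:lin2} by $\chi(x)DG\{c_n(t)+x\}^\top$ and integrate over $(x,y)$. We obtain
\begin{equation}\label{eq:fred}
\Gamma(c_n)u_n+F_n(c_n)\to0\quad\text{in }L^2(\I),
\end{equation}
where
\begin{align*}
\Gamma(v)&=\int DG(v+x)^\top DG(v+x)\chi(x)\,dx,\\
F_n(v)&=\iint DG(v+x)^\top DG(v+x)\bar u_n(x,y)\chi(x)\,dx\,dy+\int DG(z)^\top Q_n(z)\chi(z-v)\,dz .
\end{align*}
The smooth matrix function $\Gamma$ is everywhere positive definite. Indeed, $e^\top\Gamma(v)e=0$ forces the analytic function $DG(\cdot)e$ to vanish on an open set, so $e=0$ by (A1).

In $F_n$, derivatives with respect to $v$ fall only on $DG$ or $\chi$. By \eqref{eq:Q}, the derivatives of $F_n$ of each order are therefore bounded, uniformly in $n$, on the $\eta$-neighborhood of $c(\I)$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly there to a smooth $F$. Then \eqref{eq:fred} gives
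\[
u_n\to u=-\Gamma(c)^{-1}F(c)\quad\text{in }L^2(\I).
\]
Thus $u\in C^1$ and $\|u\|=1$, and the components of $u$ are orthogonal to $1$ and to those of $c$.

\medskip\noindent\emph{Step 3: contradiction.}
These properties show that $u$ is not an affine function of $c$. By Lemma~\ref{lem:sum}(b), with the factors exchanged, $V=V(c,u)$ contains a vector $(0,e)$ with $e\neq0$. Since $\dim V\leq2r\leq k$, the map $(S_kc,S_ku)$ is a submersion into $W=k(c,u)(0)+V$ at some interior point $\bt^*$. By (A2), $S_kc$ is a submersion into $\R^r$ at $\bt^*$.

Now let $\xi_n,\xi$ be the charts of Lemma~\ref{lem:chart} for $S_kc_n\to S_kc$ at $\bt^*$. The integral inequality in that lemma and the continuity of $u$ give $(S_ku_n)\circ\xi_n\to(S_ku)\circ\xi$ in $L^2$. So \eqref{eq:lin} implies
\[
-Q_n(x)\to DG(x)\,S_ku\{\xi(x,y)\}\quad\text{in }L^2(B\times B').
\]
The left side does not depend on $y$. The limit is continuous, so it does not depend on $y$ either.

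The points $(x,S_ku\{\xi(x,y)\})$ cover a nonempty relatively open set $O\subset W$. If $(x,z)\in O$, then $(x,z+se)\in O$ for small $s$. Therefore $DG(x)z=DG(x)(z+se)$, that is, $DG(x)e=0$. This holds on the first projection of $O$, which is open in $\R^r$. By analyticity it holds everywhere, contrary to (A1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}(b)]
It remains to bound $|a|$. We compare two consecutive orders whose sums cover a common ball. Give $\I^j$ the uniform distribution.

There are $\eta,\kappa>0$ such that, for every $(G,c)\in\Theta$, the law of $S_rc$ dominates $\kappa$ times Lebesgue measure on some ball $B(x_0,\eta)$. Otherwise a convergent sequence of counterexamples would contradict Lemmas~\ref{lem:sum} and~\ref{lem:chart}. Note that $|x_0|\leq r\bar c$.

Choose an integer $l\geq2$ with $l\eta/2\geq1+C_0+\bar c$, and let $k_1=lr$. The $l$-fold convolution of the indicator of $B(0,\eta)$ is bounded below on $B(0,l\eta/2)$. Hence the law of $S_{k_1}c$ dominates a fixed multiple of Lebesgue measure on $B(lx_0,l\eta/2)$. The law of $S_{k_1+1}c$ does so on $B_1=B(lx_0,1)$.

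Let $H(v)=\tilde G(A^{-1}v)$, $h=A\tilde c+a-c$ and $\Delta=\Delta_k+\Delta_{k_1}+\Delta_{k_1+1}$. Then $\tilde G(S_j\tilde c)=H(S_jc-ja+S_jh)$, and $H$ is uniformly Lipschitz on bounded sets. Part (a) gives
\[
\|H(S_jc-ja)-G(S_jc)\|\leq C\Delta,\qquad j=k_1,\ k_1+1 .
\]
For $j=k_1+1$, this shows that $H\{v-(k_1+1)a\}$ is within $C\Delta$ of $G(v)$ in $L^2(B_1)$. For $j=k_1$, evaluation at $v-a$ shows that the same function is within $C\Delta$ of $G(v-a)$. Thus $\|G-G(\cdot-a)\|_{L^2(B_1)}\leq C\Delta$.

Write $a=se$ with $|e|=1$ and $0\leq s\leq C_0$. Then
\[
\|G-G(\cdot-a)\|_{L^2(B_1)}=s\,\Big\|\int_0^1DG(\cdot-\tau se)e\,d\tau\Big\|_{L^2(B_1)} .
\]
The last norm is continuous in $(G,x_0,s,e)$, which ranges over a compact set. By analyticity it is positive: use (A1) when $s=0$, and (A3) when $s>0$. It is therefore bounded below, and $|a|\leq C\Delta$.
\end{proof}

\subsection*{III. Convergence rate of $\hat c$}

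Let $N$ be the number of events in $\Phi$, and let $\Lambda=\int\lambda$.

\begin{lemma}\label{lem:mom}
Under (C1), for every $k\geq1$ and $f\geq0$, we have $e^{-kL}\leq\rho_k\leq e^{kL+k^2L/2}$, $\E N^k\leq e^{Ck^2}$, and
\[
\E\Big\{(1+|Y|)^2N^{3k}\sum_{\bt\in\Phi^{(k)}}f(\bt)\Big\}\leq e^{Ck^2}\int_{\I^k}f ,
\]
where $C$ depends only on $L$.
\end{lemma}
\begin{proof}
The bounds on $\rho_k$ follow from the normal moment generating function. For integers $p\geq1$, Poisson moments satisfy $\E(N^p|X)\leq(\Lambda+p)^p$, and Jensen's inequality gives $\E\Lambda^p\leq e^{Cp^2}$. Apply the multivariate Mecke equation \citep[Theorem 4.4]{LP} conditionally on $(X,Y)$. The displayed expectation becomes
\[
\int_{\I^k}f(\bt)\,\E\big\{(1+|Y|)^2(N+k)^{3k}e^{S_kX(\bt)}\big\}\,d\bt .
\]
H\"older's inequality with exponents $2,4,4$ completes the proof.
\end{proof}

For $\theta=(G,c)$ and $\theta'=(G',c')$, define
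\[
\varrho^2(\theta,\theta')=\sum_kw_k\int_{\I^k}|G(S_kc)-G'(S_kc')|^2\rho_k .
\]

\begin{proposition}\label{prop:mom}
Assume (C1), and suppose that the Palm means are generated by $\theta_0\in\mathcal G_r\times\mathcal E_\alpha^r$. For large $n$, we have $\varrho(\hat\theta,\theta_0)\leq C\varepsilon_n$ with probability at least $1-\exp(-n\varepsilon_n^2)$.
\end{proposition}
\begin{proof}
\emph{The net.} By the Cauchy--Schwarz inequality, truncating $G\in\mathcal G_r$ at degree $p$ changes $G(v)$ by at most
\[
L\Big(\sum_{j>p}|v|^{2j}/j!\Big)^{1/2}\leq L2^{-p/2}e^{|v|^2}.
\]
Changing the coefficient vector by $\varepsilon$ in Euclidean norm changes $G(v)$ by at most $\varepsilon e^{|v|^2/2}$. So the $\varepsilon$-entropy of $\mathcal G_r$ is $O\{\log^{r+1}(1/\varepsilon)\}$. The ellipsoid $\mathcal E_\alpha$ has $\varepsilon$-entropy $O(\varepsilon^{-1/\alpha})$ in $L^2$ \citep{KT}. Hence $n_B\leq Cn\varepsilon_n^2$, and each block contains at least $\kappa\varepsilon_n^{-2}$ subjects.

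On $\{|v|\leq k\bar c\}$, Cauchy's estimate bounds $G$ and $DG$ by $e^{Ck^2}$. Since $\sum_kw_ke^{Ck^2}<\infty$, some $\theta^*\in\mathcal N$ satisfies $\varrho(\theta^*,\theta_0)\leq C\varepsilon_n$.

\emph{Mean and variance.} By the definition of the Palm means,
\[
\E(\ell_\theta-\ell_{\theta^*})=\varrho^2(\theta,\theta_0)-\varrho^2(\theta^*,\theta_0).
\]
Write $\ell_\theta-\ell_{\theta^*}=\sum_kw_kD_k$, and let $f_k,f_k^*$ be the two candidate Palm means of order $k$. Then
\[
D_k^2=\Big\{\sum_{\Phi^{(k)}}(f_k^*-f_k)^\top(2Y-f_k-f_k^*)\Big\}^2\leq e^{Ck^2}(1+|Y|)^2N^k\sum_{\Phi^{(k)}}|f_k-f_k^*|^2 .
\]
Lemma~\ref{lem:mom} gives $\E D_k^2\leq e^{Ck^2}\int|f_k-f_k^*|^2\rho_k$. By the Minkowski and Cauchy--Schwarz inequalities, $\E(\ell_\theta-\ell_{\theta^*})^2\leq C\varrho^2(\theta,\theta^*)$.

\emph{The median.} By Chebyshev's inequality, each block average is within $C\varepsilon_n\varrho(\theta,\theta^*)$ of its mean with probability at least $3/4$. By Hoeffding's inequality, so is the median, with probability at least $1-e^{-n_B/8}$. Take a union bound over $\mathcal N$ and use the triangle inequality for $\varrho$. With the stated probability,
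\[
T(\theta,\theta^*)\geq\tfrac12\varrho^2(\theta,\theta_0)-C\varepsilon_n^2\qquad\text{for all }\theta\in\mathcal N .
\]
Since $n_B$ is odd, $T$ is antisymmetric, so $\max_\theta T(\theta^*,\theta)\leq C\varepsilon_n^2$. The definition \eqref{eq:est} then gives $T(\hat\theta,\theta^*)\leq C\varepsilon_n^2$. Apply the last display at $\theta=\hat\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:c}]
On the event of Proposition~\ref{prop:mom}, we have $\Delta_j\leq C\varepsilon_n$ for each fixed $j$ with $w_j>0$. Theorem~\ref{thm:stab} provides an invertible $A$ with
\begin{equation}\label{eq:aligned}
\|A\hat c+a-c\|\leq C\varepsilon_n ,
\end{equation}
and in case (b) we may take $a=0$. The Gram matrices of $(1,c)$ are uniformly nonsingular on $\Theta$. The projection onto the span of a family is Lipschitz in the family, as long as its Gram matrix stays bounded and uniformly nonsingular. This proves (a) and (b).

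For $j\geq r$, the true Palm means belong to the class with $j$ indices, after padding $c$ with zeros. Proposition~\ref{prop:mom} therefore gives $\|\hat M^{(j)}-M_k\|\leq C\varepsilon_n$ with probability tending to one. For $j<r$, Theorem~\ref{thm:id}(a) and compactness give $\|\hat M^{(j)}-M_k\|\geq\kappa$. Hence $\Pr(\hat r=r)\to1$ uniformly.
\end{proof}

\subsection*{IV. Convergence rate of $\hat b$}

\begin{lemma}\label{lem:K}
Under (C1) and (C2), $\E\langle(\hat K-K)u,v\rangle^2\leq C\|u\|^2\|v\|^2/n$ for all $u,v$ in the range of $P$.
\end{lemma}
\begin{proof}
Let $k\in\{1,2\}$. The derivatives of $\rho_k$ of order $d-1$ are Lipschitz. So the unclipped pilot has bias at most $Ch^d\leq Cn^{-1/4}$. The function $\Pi_k(\mathbf s,\cdot)$ is supported on one cube and bounded by $Ch^{-kd}\leq Cn^{1/2}$. By H\"older's inequality and Lemma~\ref{lem:mom}, the contribution of one subject has $p$th moment at most $Cn^{(p-1)/2}$ for $p=2,4$. The fourth central moment of the average is therefore at most $C(n^{-1}+n^{-3/2})$. Clipping does not increase the error, so $\E\int(\tilde\rho_k-\rho_k)^4\leq C/n$.

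Condition on the pilot. Then $\hat\Xi_k(f)$ has variance at most $C\|f\|^2/n$, by Lemma~\ref{lem:mom}. Its bias as an estimator of $\int f\log\rho_k$ is
\[
\int f\Big(\frac{\rho_k}{\tilde\rho_k}-1-\log\frac{\rho_k}{\tilde\rho_k}\Big),
\]
whose square is at most $C\|f\|^2\int(\tilde\rho_k-\rho_k)^4$. Its mean squared error is thus at most $C\|f\|^2/n$. Apply this to the three terms that define $\hat K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:b}]
Let $K_J=PKP$, acting on the range of $P$. By (C2), its eigenvalues are at least $L^{-1}J^{-\gamma}$. Summing the bound of Lemma~\ref{lem:K} over basis functions gives
\[
\E\|\hat K-K_J\|^2\leq CJ^2/n,\qquad\E\|(\hat K-K_J)Pb\|^2\leq CJ/n\leq C\varepsilon_n^2 .
\]
By Markov's inequality, $\|\hat K^{-1}\|\leq2LJ^\gamma$ outside an event of probability at most $CJ^{2\gamma+2}/n\leq CJ^{1-2\beta}$, which tends to zero. With $A$ as in \eqref{eq:aligned},
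\[
\hat K(A\hat b-Pb)=P(A\hat c-c)+PK(b-Pb)+(K_J-\hat K)Pb .
\]
The first term is $O_p(\varepsilon_n)$, because $Pa=0$ in case (i) and $a=0$ in case (ii). In both cases $b-Pb$ involves only the $\psi_j$ with $j>J$. So $\|b-Pb\|\leq CJ^{-\beta}$, and the second term has norm at most $CJ^{-\beta-\gamma}\leq C\varepsilon_n$. The third term is $O_p(\varepsilon_n)$. Therefore
\[
\|A\hat b-b\|=O_p(J^\gamma\varepsilon_n+J^{-\beta})=O_p\{n^{-\beta/(2\alpha+1)}\}.
\]
Finally, for $|e|=1$ we have $1=\langle K(e^\top b),e^\top b\rangle\leq L\|e^\top b\|^2$. The Gram matrix of $b$ is thus uniformly nonsingular, and the bound transfers to the spans.
\end{proof}

\subsection*{V. Lower bound for the indices}

Let $\mathsf P_1$ be the law of a unit-rate Poisson process on $\I$. Given $X$, the density of $\Phi$ with respect to $\mathsf P_1$, at a pattern $\zeta$, is
\[
\mathcal L_\zeta(X)=\exp\Big\{\sum_{t\in\zeta}X(t)+1-\int e^X\Big\}.
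\]

\begin{lemma}\label{lem:hell}
In the setting of Theorem~\ref{thm:lower}, let $p_0,p_1$ be the densities of $(\Phi,Y)$ in two models with loadings $c$ and $c+h$. Then $\int(\sqrt{p_1}-\sqrt{p_0})^2\leq C\|h\|^2$.
\end{lemma}
\begin{proof}
We use the standard Gaussian interpolation. Take independent pairs $(Z^0,X^0)$ and $(Z^1,X^1)$ from the two models, and set
\[
(Z^s,X^s)=\sqrt{1-s}\,(Z^0,X^0)+\sqrt s\,(Z^1,X^1).
\]
The two marginal laws do not depend on $s$, and the cross-covariance is $c+sh$. With $\varphi$ the standard normal density, put $p_s(\zeta,y)=\E[\varphi\{y-g(Z^s)\}\mathcal L_\zeta(X^s)]$. Gaussian integration by parts leaves only the mixed derivatives:
\[
\partial_sp_s=\E\Big[\varphi\{y-g(Z^s)\}\mathcal L_\zeta(X^s)\,\{y-g(Z^s)\}\,Dg(Z^s)\Big\{\sum_{t\in\zeta}h(t)-\int he^{X^s}\Big\}\Big].
\]
This is justified for fixed $(\zeta,y)$ because the first two derivatives of the integrand are bounded by $C\exp(C\sup|X^s|)$, which has all moments by Fernique's theorem.

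Apply the Cauchy--Schwarz inequality and integrate over $(\zeta,y)$. The formula for the variance of a Poisson integral gives
\[
\int\frac{(\partial_sp_s)^2}{p_s}\leq\E\int_\I\{Dg(Z^s)h(t)\}^2e^{X^s(t)}dt\leq C\|h\|^2 .
\]
The claim follows from $\sqrt{p_1}-\sqrt{p_0}=\int_0^1\partial_sp_s/(2\sqrt{p_s})\,ds$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\delta=\kappa_0n^{-1/2}$ with $0<\kappa_0\leq1$, and let $\tau=\delta^2\sum_{J<j\leq2J}j^\gamma$. Then $\tau\leq CJ^{\gamma-2\alpha}\to0$. For signs $\omega=(\omega_j)_{J<j\leq2J}$, define
\[
c_1^\omega=\sqrt{1-\tau}\,c_1^0+\delta\sum_{J<j\leq2J}\omega_j\psi_j,\qquad c_i^\omega=c_i^0\ \ (i\geq2),\qquad b^\omega=K^{-1}c^\omega .
\]
For large $n$, the $b^\omega$ define contrasts with $\Cov(Z)=I_r$. Since $\delta^2J^{2\alpha+1}$ is bounded, for large $L$ we have (C1) and $c^\omega\in\mathcal E_\alpha^r$. Also $c^\omega\to c^0$ in $L^2$ uniformly in $\omega$, and hence in $C^1$ by compactness. So these models eventually belong to $\mathcal P(\Theta)$. If $\gamma>2$ and $\beta>1/2$, they satisfy (C2). Indeed $b^\omega\in\mathcal E_\beta^r$, and the series for $K$ can be differentiated $d$ times because $\sum_jj^{1-\gamma}<\infty$.

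If $\omega$ and $\omega'$ differ in one sign, Lemma~\ref{lem:hell} bounds the squared Hellinger distance for one subject by $C\kappa_0^2/n$. For small $\kappa_0$, the laws of the full samples are then within $1/2$ in total variation. By Assouad's lemma \citep[Theorem 2.12]{Tsy}, any estimator of $\omega$ makes at least $J/4$ sign errors in expectation under some $\omega$. Under that $\omega$ it makes at least $J/8$ errors with probability at least $1/8$.

Let $P_\omega$ project onto $\spn c^\omega$ or onto $\spn(1,c^\omega)$. The functions $1,c_1^\omega,\dots,c_r^\omega$ are orthogonal, so
\[
\omega_j\langle P_\omega\psi_2,\psi_j\rangle=\delta\,\langle\psi_2,c_1^\omega\rangle/\|c_1^\omega\|^2\geq\kappa\delta,\qquad J<j\leq2J .
\]
Let $\hat P$ project onto $\hat F$, and estimate $\omega_j$ by the sign of $\langle\hat P\psi_2,\psi_j\rangle$. If $J/8$ signs are wrong, then $\|\hat P-P_\omega\|^2\geq\kappa\delta^2J$, which is of order $\varepsilon_n^2$.

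For $\spn b^\omega$, the norm $\|b_1^\omega\|$ is bounded, and the right side of the display becomes $\kappa\delta J^\gamma$. The squared distance is then at least of order $J^{2\gamma}\varepsilon_n^2\asymp n^{-2\beta/(2\alpha+1)}$.
\end{proof}

\subsection*{VI. Lower bound for the link}

\begin{proof}[Proof of Proposition~\ref{prop:link}]
For $\omega\geq1$, let $g_0(z)=1/2+\tanh(z)/4$ and $g_1(z)=g_0(z)+\omega^{-s}\cos(\omega z)/4$. Both belong to the class, and their distance is at least $\kappa\omega^{-s}$. For one subject, the total variation distance between the two models is at most
\begin{equation}\label{eq:tv}
\int\big|\E\{e^{i\omega Z}\mathcal L_\zeta(X)\}\big|\,\mathsf P_1(d\zeta).
\end{equation}

The process $X-cZ$ is independent of $Z$. Condition on it, and move the integral over $Z$ to the line $\R+i\eta$, where $\eta=1/\sup|c|$. The integrand is entire. It has Gaussian decay in the intervening strip, because $\cos(yc)\geq1/2$ for $0\leq y\leq\eta$. We obtain
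\[
\big|\E\{e^{i\omega Z}\mathcal L_\zeta(X)\}\big|\leq e^{-\omega\eta+\eta^2/2}\,\E\exp\Big\{\sum_{t\in\zeta}X(t)+1-\Lambda/2\Big\}.
\]
Let $M=\omega\eta$. Patterns with at most $M$ points contribute to \eqref{eq:tv} at most
\[
Ce^{-M}\,\E\sum_{j\leq M}\frac{\Lambda^je^{-\Lambda/2}}{j!}\leq C(2/e)^M .
\]
The other patterns contribute at most $\Pr(N>M)$. By Lemma~\ref{lem:mom}, this is at most $\inf_{p\in\mathbb N}M^{-p}e^{Cp^2}\leq\exp(-\kappa\log^2M)$ for large $M$.

Take $\omega=\exp(C\sqrt{\log n})$ with $C$ large. Then \eqref{eq:tv} is at most $1/(2n)$, so the laws of the two samples are within $1/2$ in total variation. Every test between them errs with probability at least $1/4$ under one of them. Every estimator therefore has error at least $\kappa\omega^{-s}/2$ with that probability, which proves the claim.
\end{proof}

\end{document}
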